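# Optimization on Separator Trees: A Short Proof under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narasimhan and Bilmes gave a dynamic program for minimizing a decomposable function over a class of subgraphs of a chordal graph. Their main theorem says that it finds an optimum in polynomial time whenever the class has an efficiently decomposable configuration space. We give a short proof, based on one telescoping identity, with two assumptions of their argument made explicit: conditional separation holds for sets of tree vertices, and the configuration of a clique determines its cost. As their algorithm requires, we also take the configuration of a separator to determine its cost. With only the printed hypotheses the theorem is false: if either of the two assumptions is omitted, the algorithm can fail and the problem is NP-hard. Without them, the algorithm still solves a relaxation exactly and gives a lower bound on the optimum.

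## 1 Introduction and Preliminaries

Inference in a graphical model becomes expensive as the cliques of its graph $G$ grow. One remedy is to replace $G$ by a member of a class $\mathcal H$ of simpler subgraphs, chosen to minimize a loss $f$ such as the KL-divergence. Narasimhan and Bilmes [1] (see also [2]) approach this problem by attaching a small set of *configurations* to each vertex of a tree of separators and cliques. Their main result [1, Theorem 6] states that a bottom-up computation finds optimal configurations in polynomial time. Their proof is an induction on the height of the tree. It restricts the configuration space to subtrees by means of a lemma stated without proof [1, Lemma 5], and then combines optimal solutions of the subproblems.

The proof given here needs no restricted spaces and no optimal-substructure lemma. Adding up the equations that define the table expresses the total cost as the root entry plus nonnegative terms, and the algorithm's choices make all these terms zero. Conditional separation is used once, to see that those choices come from a graph.

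The theorem cannot be proved exactly as printed, because it fails on a path with four vertices. We prove its full conclusion, including the stronger form for each root configuration, under two conditions that the argument in [1] relies on but its definition does not supply. We call them *joint separation* and *leaf locality*, and we show that neither can be omitted. No bound is placed on the size of the cliques or separators.

The ingredients are known. The identity is a reparameterization of a min-sum problem in the sense of Wainwright, Jaakkola and Willsky [3]. It is the case of [4, equation (27)] in which messages travel only toward the root, and it is related to the linear programming view of dynamic programming in [5]. Assigning values parents first goes back to Freuder [6]. Proposition 4 is a simple analogue of the equivalence between acyclic join dependencies and multivalued dependencies [7]. A comparable repair of a general dynamic programming theorem, for valuation algebras, appears in [8]. What this note adds is the short derivation of the theorem of [1] and the identification of the hypotheses it needs. The derivation uses no result from these papers.

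Sections 2–4 fix the setting. Section 5 proves the theorem and then examines its hypotheses.

## 2 Notation and Terminology

Let $G=(V,E)$ be a connected chordal graph on $n$ vertices, and let $\mathcal H$ be a nonempty class of chordal subgraphs of $G$ with vertex set $V$. We write $H[U]$ for the subgraph of $H$ induced by $U$. A clique tree $T$ of $G$ has the maximal cliques as its vertices, and there are at most $n$ of them. Each edge of $T$ carries a separator, the intersection of its two ends.

## 3 Separator-trees

A *separator-clique tree* $R$ is obtained by deleting an edge of $T$, making that edge the root, and treating the two remaining subtrees in the same way. A single clique becomes a leaf. The order of deletion will not matter, so this covers the trees constructed in [1].

The vertex set $\mathcal M$ of $R$ has fewer than $2n$ elements. Let $r$ be the root, and let $p(D)$ be the parent of a vertex $D\ne r$. For $M\in\mathcal M$, let $V_M$ be its separator or clique, and let $U_M$ be the union of the cliques in the subtree rooted at $M$. Thus $U_r=V$, and $U_M=V_M$ at a leaf.

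## 4 Decomposable objective functions

**Definition 1.** *A real function $f$ on the graphs $H[U_M]$ is* decomposable *if there is a function $g$ such that, for every $H\in\mathcal H$ and every interior vertex $M$ with children $D$ and $D'$,*

$$f(H[U_M])=f(H[U_D])+f(H[U_{D'}])+g(H[V_M]).$$

In [1] this equation is written for $G$ and then applied recursively to its pieces. We have stated the recursive form. Define the *local cost* $f_M(H)$ to be $g(H[V_M])$ at an interior vertex and $f(H[V_M])$ at a leaf. Expanding the definition gives

$$f(H)=\sum_{M\in\mathcal M}f_M(H). \tag{1}$$

## 5 Optimizing decomposable functions

A *configuration space* consists of a set $\mathcal C_M$ and a map $\lambda_M:\mathcal H\to\mathcal C_M$ for each $M\in\mathcal M$. Configurations $c_M\in\mathcal C_M$, given on some set of vertices, are *realizable* if a single $H\in\mathcal H$ has $\lambda_M(H)=c_M$ on that whole set. A realizable pair is called *compatible*.

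A *labeling* $c=(c_M)_{M\in\mathcal M}$ is *consistent* if every parent–child pair in it is compatible. In particular, $\lambda(H)=(\lambda_M(H))_{M\in\mathcal M}$ is consistent for every $H\in\mathcal H$.

**Definition 2** ([1, Definition 5]). *The space is* efficiently decomposable *for $f$ if the following hold.*

1. **[Efficiency]** *The sets $\mathcal C_M$ have polynomial size, and the maps $\lambda_M$ are computable in polynomial time.*
2. **[Sufficiency]** *The labeling $\lambda(H)$ determines $H$, which can be recovered from it in polynomial time.*
3. **[Conditional separation]** *Let $D$ be a child of $P$, and let $N$ be a non-descendant of $P$. If $c_P$ is compatible with $c_N$ and with $c_D$, then the three are realizable together.*
4. **[Compatibility]** *Compatibility between a parent and a child can be tested in polynomial time.*
5. **[Computability]** *Given a leaf $M$ and $b\in\mathcal C_M$, one can minimize $f_M(H)$ subject to $\lambda_M(H)=b$ in polynomial time.*

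We adopt two conventions that are needed to run the algorithm of [1] at all. First, the sets $\mathcal C_M$ are given as lists. Second, the algorithm adds $g(H[V_M])$ to an entry indexed only by $M$ and a configuration, so that configuration must determine this number, computably in polynomial time.

Call the number just described the *price* $w_M(b)$ of the configuration $b$ at the interior vertex $M$. At a leaf, let $w_M(b)$ be the minimum in condition 5. Write

$$W(c)=\sum_{M\in\mathcal M}w_M(c_M).$$

By (1), $W(\lambda(H))\le f(H)$ for all $H\in\mathcal H$.

We may assume that each single configuration is realizable. At a leaf this is part of condition 5. At an interior vertex, discard those that are compatible with no configuration of the left child. All the minima below are then over nonempty sets.

The two conditions missing from Definition 2 are these.

**Definition 3.**

- **(J) [Joint separation]** *Let $D$ be a child of $P$, and let $O$ be a set of vertices that contains $P$ and avoids the subtree rooted at $D$. If $(c_M)_{M\in O}$ is realizable and $c_D$ is compatible with $c_P$, then $(c_M)_{M\in O\cup\{D\}}$ is realizable.*
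- **(L) [Leaf locality]** *At each leaf $M$, the configuration $\lambda_M(H)$ determines the number $f_M(H)$.*

Condition 3 is the case $O=\{P,N\}$ of (J). The discussion in [1] uses the joint form: it explains condition 3 as permitting separate choices for descendants and non-descendants, and it optimizes the left and right subtrees independently. Condition (L) is weaker than what [1, Lemma 5] asserts at a leaf, namely that $\lambda_M(H)$ determines the whole graph $H[V_M]$.

The following is Algorithm 2 of [1], with the recovery of the configurations written out.

> **Algorithm 1: Finding optimal configurations**
>
> **Data:** The tree $R$, the configuration space, the prices, and a root configuration $a$.
>
> **Result:** A labeling $c^*$ with $c^*_r=a$.
>
> *Upward pass.* For each $M$, children first, and each $b\in\mathcal C_M$, set
> $$\mathsf{table}[M,b]=w_M(b)+\sum_{D\text{ child of }M}\mathsf{best}[D,b], \tag{2}$$
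> where $\mathsf{best}[D,b]$ is the least $\mathsf{table}[D,d]$ over the $d\in\mathcal C_D$ compatible with $b$.
>
> *Downward pass.* Set $c^*_r=a$. For each $D\ne r$, parents first, let $c^*_D$ be any configuration compatible with $c^*_{p(D)}$ that attains $\mathsf{best}[D,c^*_{p(D)}]$.

**Theorem 1.** *Let $f$ be decomposable and the configuration space efficiently decomposable, with the conventions above. For every $a\in\mathcal C_r$, Algorithm 1 runs in polynomial time, and the following hold.*

*(a) The output $c^*$ minimizes $W$ among consistent labelings with root configuration $a$, and $W(c^*)=\mathsf{table}[r,a]$. Hence $\mathsf{table}[r,a]\le f(H)$ whenever $\lambda_r(H)=a$.*

*(b) If (J) and (L) hold, then $c^*=\lambda(H^*)$ for a graph $H^*\in\mathcal H$ that minimizes $f$ subject to $\lambda_r(H)=a$. Moreover $f(H^*)=\mathsf{table}[r,a]$, and $H^*$ can be recovered in polynomial time. Choosing $a$ to minimize $\mathsf{table}[r,a]$ gives a minimizer of $f$ over $\mathcal H$.*

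*Proof.* For a consistent labeling $c$, put $b=c_M$ in (2) and sum over all $M$. Each $D\neq r$ occurs once as a child, so

$$W(c)=\mathsf{table}[r,c_r]+\sum_{D\ne r}\Big(\mathsf{table}[D,c_D]-\mathsf{best}[D,c_{p(D)}]\Big). \tag{3}$$

Every term of the last sum is nonnegative by the definition of $\mathsf{best}$, and every term is zero for $c=c^*$. Together with $W(\lambda(H))\le f(H)$, this proves (a).

The downward pass starts with the realizable configuration $a$. By (J), applied with $O$ the set of vertices already visited, each new choice keeps the choices realizable. So $c^*=\lambda(H^*)$ for some $H^*\in\mathcal H$. By (L), the prices of $\lambda(H^*)$ equal the local costs of $H^*$, so (1) gives $f(H^*)=W(c^*)$. This meets the lower bound in (a), and condition 2 recovers $H^*$. This proves (b).

With $q=\max_M|\mathcal C_M|$, the algorithm evaluates $O(nq)$ prices and performs $O(nq^2)$ compatibility tests, additions and comparisons. Each entry is a sum of fewer than $2n$ prices. The time is therefore polynomial by conditions 1, 4 and 5. □

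**Remark.** The same proof allows configurations that leave choices open inside the cliques. Keep (J), but replace condition 2 and (L) by the following requirement: each realizable labeling is realized by a graph whose restrictions to the cliques are the minimizers chosen in condition 5. For the labeling $c^*$, that graph has cost $W(c^*)$, so it is optimal by (a). It is recovered as the union of those minimizers.

We now show that (b) needs both (J) and (L). In the two examples, $G$ is a path and $R$ is any separator-clique tree for it. The leaves of $R$ are then the edges of $G$, every subgraph is chordal, and every sum of edge weights is decomposable with $g=0$. Each interior vertex is given a single configuration. The instances are built from an input graph $\Gamma$, and all their subroutines run in time polynomial in the size of $\Gamma$.

### 5.1 Joint separation cannot be omitted

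**Proposition 2.** *There are instances satisfying Definition 2 and (L) on which Algorithm 1 returns an unrealizable labeling. Minimizing $f$ over such instances is NP-hard.*

*Proof.* Let $\Gamma$ have vertices $1,\dots,m$ with $m\ge3$, and let $G$ have edges $e_1,\dots,e_m$. Let $\mathcal H$ consist of the subgraphs with edge set $\{e_i:i\in X\}$, where $|X|\le2$ or $X$ is independent in $\Gamma$. Put $f(H)=-|E(H)|$. The configuration of the leaf $e_i$ is one bit, recording whether $e_i$ is present.

Conditions 1, 2 and (L) are immediate. Any bits on at most two leaves are realized by a graph with at most two edges, which gives conditions 4 and 5. It also gives condition 3, since $P$ is interior and so at most two of $P,D,N$ are leaves. This would remain true if $N$ were allowed to be any vertex other than $D$.

Every labeling is consistent, so the algorithm sets every bit to 1 and reports $-m$. The true minimum is $-\max\{2,\alpha(\Gamma)\}$, where $\alpha$ is the independence number. If $\Gamma$ is a triangle, then $G$ has four vertices and the output is unrealizable. For general $\Gamma$, computing the minimum decides whether $\alpha(\Gamma)\ge k$ for a given $k\ge3$, which is NP-complete [9]. □

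### 5.2 Leaf locality cannot be omitted

**Proposition 3.** *There are instances satisfying Definition 2 and (J) on which Algorithm 1 reports a value below the true minimum. Minimizing $f$ over such instances is NP-hard.*

*Proof.* Give $G$ one edge $e_v$ for each vertex $v$ of $\Gamma$ and one edge $e_{uv}$ for each edge $uv$ of $\Gamma$. For $X\subseteq V(\Gamma)$, let $H_X$ contain $e_v$ when $v\in X$, and $e_{uv}$ when exactly one of $u,v$ is in $X$. Let $\mathcal H$ consist of all the $H_X$. Give each $e_{uv}$ weight $-1$ and each $e_v$ weight $0$. The leaf $e_v$ records whether $v\in X$, and the leaf $e_{uv}$ has a single configuration.

Every labeling is realized by exactly one $H_X$, which can be read off from it. Hence conditions 1–4 and (J) hold. For condition 5, take $X=\emptyset$ or $X=\{v\}$ at the leaf $e_v$, according to its bit, and take $X=\{u\}$ at the leaf $e_{uv}$.

Every labeling has price $-|E(\Gamma)|$, whereas $-\min f$ is the size of a maximum cut of $\Gamma$. For a triangle the algorithm reports $-3$ and the minimum is $-2$. Computing the size of a maximum cut is NP-hard [9]. □

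This example also shows that [1, Lemma 5] does not follow from Definition 2, because the leaf $e_{uv}$ has one configuration but two possible subgraphs.

### 5.3 What joint separation means

Condition (J) is exactly what makes the output realizable regardless of the prices.

**Proposition 4.** *A configuration space satisfies (J) if and only if every consistent labeling is realizable. If (J) fails, there are prices in $\{0,1\}$ for which Algorithm 1, started at a root configuration with the least table entry, returns an unrealizable labeling.*

*Proof.* Under (J), a consistent labeling is seen to be realizable by adding its vertices parents first, as in the proof of Theorem 1.

Conversely, suppose every consistent labeling is realizable. In the setting of (J), let $H$ realize $(c_M)_{M\in O}$ and let $H'$ realize $(c_P,c_D)$. Use $\lambda(H')$ on the subtree rooted at $D$ and $\lambda(H)$ elsewhere. This labeling is consistent, because the only edge between the two parts carries the compatible pair $(c_P,c_D)$. It is therefore realizable, which gives (J).

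If (J) fails, fix a consistent unrealizable labeling $c$. Let $w_M(c_M)=0$ for each $M$, and let all other prices be 1. Then $c$ is the unique minimizer of $W$. Identity (3) holds for arbitrary prices, so the algorithm returns $c$. □

The prices in this proposition need not arise from a decomposable $f$. We also make no claim about the particular applications in [1, Sections 5.1–5.3], for which the hypotheses of Theorem 1 must be checked separately.

## References

[1] M. Narasimhan and J. Bilmes, "Optimization on Seperator Trees", Technical Report UWEETR-2004-0018, University of Washington, 2004.

[2] M. Narasimhan and J. Bilmes, "Optimal sub-graphical models", Advances in Neural Information Processing Systems 17, 2004.

[3] M. Wainwright, T. Jaakkola and A. Willsky, "Tree consistency and bounds on the performance of the max-product algorithm and its generalizations", Statistics and Computing, v. 14 (2004), pp. 143–166.

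[4] N. Ruozzi and S. Tatikonda, "Message-passing algorithms: reparameterizations and splittings", arXiv:1002.3239.

[5] R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming", Operations Research, v. 38 (1990), pp. 127–138.

[6] E. C. Freuder, "A sufficient condition for backtrack-free search", Journal of the ACM, v. 29 (1982), pp. 24–32.

[7] C. Beeri, R. Fagin, D. Maier and M. Yannakakis, "On the desirability of acyclic database schemes", Journal of the ACM, v. 30 (1983), pp. 479–513.

[8] J. Roca-Lacostena, J. Cerquides and M. Pouly, "Sufficient and necessary conditions for dynamic programming in valuation-based systems", arXiv:1508.03523.

[9] M. R. Garey and D. S. Johnson, "Computers and Intractability", W. H. Freeman, 1979.
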